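# Robust dynamic self-triggered output feedback for nonlinear systems: an exact existence condition using random sampling instants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-triggered control (STC), each measurement is scheduled from earlier ones. This article determines when a given nonlinear output feedback loop has a self-triggered implementation that is globally input-to-state stable (ISS) in probability, without a known disturbance bound. The continuous-time loop is assumed to be locally Lipschitz and ISS with respect to measurement errors and disturbances, with a gain that is linearly bounded near zero. Noise may act on both sides of the network, and the sampling rate must be bounded while the loop rests at the origin. Under these assumptions, an implementation exists if and only if the loop, opened at the network, remains detectable when its output is ignored on an arbitrary time set of small measure. This property has a smooth Lyapunov characterization. When it holds, a zero-order hold, round-robin transmissions, one scalar dynamic variable and randomly placed sampling instants suffice. Randomness is in general necessary: there is a planar loop that satisfies the condition, yet under every deterministic scheme it has a solution that diverges under an arbitrarily small, vanishing disturbance. For state feedback, the condition reduces to forward completeness and no randomness is needed.

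## I. Introduction

Networked control systems are often designed by emulation. A controller is first constructed in continuous time, and a sampling rule is then added that preserves its properties. Event-triggered rules monitor the sampling error continuously [1]. Self-triggered control (STC) avoids this monitoring by scheduling each measurement in advance [2]. Between measurements, however, an STC mechanism sees neither the state nor the disturbance.

For nonlinear systems this is a serious difficulty, since the required sampling rate depends on the size of both. Fast periodic sampling gives semiglobal guarantees [3], [4], and global ones under conditions such as global Lipschitz continuity [5]. Robust STC designs such as [6] measure the full state and use a known disturbance bound.

Hertneck and Allgöwer [7] carried the dynamic variables of [8] over to STC and obtained input-to-state stability (ISS) without a disturbance bound. This result requires a global hybrid Lyapunov condition, which includes a growth bound on the sampling error. When that condition holds only locally, they need a disturbance bound again. They list output feedback and sensors that transmit one at a time as open problems. Output feedback was later treated with an observer and hybrid Lyapunov functions in [9].

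These results give sufficient conditions. This article answers the underlying question of which loops can be self-triggered robustly at all. We assume that the continuous-time loop is locally Lipschitz and ISS with respect to measurement errors and disturbances, with a gain that is linearly bounded near zero. We allow noise on both sides of the network, and we consider schemes whose sampling rate is bounded while the loop is at rest. The contributions are as follows.

(1) An implementation that is ISS in probability exists if and only if the opened loop is *detectable in measure* (Theorem 1). Necessity holds for schemes with arbitrary memory, observers and holds. Sufficiency is achieved with a zero-order hold, round-robin transmissions, one scalar dynamic variable and random sampling instants.

(2) Detectability in measure is equivalent to the existence of a smooth Lyapunov function that decreases when the output is small and grows at most exponentially otherwise (Proposition 1).

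(3) Randomization strictly enlarges the class of loops that can be implemented (Theorem 3).

(4) A second mechanism returns to the resting sampling rate once the disturbance is small. For state feedback it needs no randomness and renders the whole state ISS, provided that the opened loop is forward complete. This condition is also necessary (Theorem 2 and Remark 2).

Several ideas used here have precedents. Random sampling is a classical remedy for aliasing [10], and it improves Kalman filtering with erasures [11]. Increasing the sampling rate with the observed output is used in adaptive control [12]. Our detectability notion strengthens input-output-to-state stability (IOSS), and we use the state-dependent margins of [13] to study it. A notion tied to prescribed sampling times appears in [14]. Proposition 2 is a version of the known semiglobal emulation results, proved here for our transmission pattern.

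Section II states the problem and Section III introduces detectability in measure. Sections IV and V treat the two mechanisms. Section VI contains examples, and Section VII concludes. Proofs are collected in the Appendix.

*Notation and definitions.* We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum of $|\cdot|$ over time, and $\operatorname{meas}$ for Lebesgue measure. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Consider a family of nonnegative functions $z$, each defined on an interval with left endpoint $a$ and associated with a number $D\ge0$. The family has an *ISS bound* if there are common $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with

$$z(t)\le\max\{\beta(z(a),t-a),\gamma(D)\}.\tag{1}$$

## II. Setup

### A. System model

We consider the opened loop

$$\dot x=f(x,u,w),\qquad y=h(x),\tag{2}$$

where $f$ and $h$ are locally Lipschitz and vanish at the origin. The state $x\in\mathbb R^n$ contains the plant and controller states, and $w$ is a disturbance. The output $y$ collects the signals sent over the network, and $u$ collects their copies at the receivers. The continuous-time loop with error $e$ is

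$$\dot x=f(x,h(x)+e,w).\tag{3}$$

The following assumption is of the type customary in event-triggered control [1], [6].

**Assumption 1.** There are $\beta_c\in\mathcal{KL}$ and $\gamma_c\in\mathcal K_\infty$ with $\limsup_{s\downarrow0}\gamma_c(s)/s<\infty$ such that all solutions of (3) satisfy

$$|x(t)|\le\max\{\beta_c(|x(0)|,t),\gamma_c(\|(e,w)\|)\}.$$

In the networked loop, a sample taken at time $s$ has the value $h(x(s))+v(s)$. A signal $\hat y$ is generated from the samples, and $u=\hat y+d$. The total disturbance $\omega=(w,d,v)$ is a bounded Borel function of time, fixed independently of any random choices. The number $D:=\|\omega\|$ is unknown.

A *scheme* is a measurable rule that determines, from a random seed and the samples obtained so far, the next sampling instant and the signal $\hat y$ up to that instant. It is *deterministic* if it does not use the seed. Its *idle run* is the run in which all samples are zero. We denote the set of sampling instants of the idle run by $\mathcal T$.

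**Definition 1.** A scheme is *admissible* if $\hat y\equiv0$ in the idle run and, for some $N\ge1$,

$$\mathbb E\,\#(\mathcal T\cap[t,t+1])\le N\quad\text{for all }t\ge0.$$

This restricts only the behavior at rest. It allows bursts of samples and any use of the model.

### B. Stability definition and problem statement

**Definition 2.** A scheme renders the loop *ISS in probability* if for every $\varepsilon>0$ there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. For each $x(0)$ and each $\omega$, with probability at least $1-\varepsilon$, the solution exists on $[0,\infty)$, the sampling instants do not accumulate, and

$$|x(t)|\le\max\{\beta(|x(0)|,t),\gamma(\|\omega\|)\}\quad\text{for all }t\ge0.\tag{4}$$

For deterministic schemes, this is ordinary ISS. Our goal is to characterize the loops for which an admissible scheme with this property exists.

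## III. Detectability in measure

IOSS bounds the state in terms of the suprema of input and output. A sampler cannot rely on the supremum of the output, because it may miss short peaks. We therefore require a bound that survives the removal of such peaks.

**Definition 3.** System (2) is *detectable in measure* if there are $\mu_0>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$|x(T)|\le\max\{\beta(|x(0)|,T),\gamma(r)\}\tag{5}$$

for all $r,T\ge0$ and all solutions on $[0,T]$ with

$$|u|,|w|\le r,\qquad \operatorname{meas}\{t\in[0,T]:|h(x(t))|>r\}\le\mu_0.$$

The output condition is void for $T\le\mu_0$. Hence this property implies forward completeness, that is, solutions with bounded inputs exist for all times.

Given $\rho\in\mathcal K_\infty$, we call the inputs *small* at time $t$ if $|u(t)|,|w(t)|\le\rho(|x(t)|)$. We call $t$ *visible* if $|h(x(t))|>\rho(|x(t)|)$.

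**Proposition 1.** The following are equivalent.

(a) System (2) is detectable in measure.

(b) There are $\rho\in\mathcal K_\infty$ and, for each $\mu>0$, a function $\beta_\mu\in\mathcal{KL}$ such that $|x(t)|\le\beta_\mu(|x(0)|,t)$ along every solution whose inputs are small and whose visible times have measure at most $\mu$.

(c) There are $\rho,\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and a smooth function $W$ on $\mathbb R^n\setminus\{0\}$ with $\underline\alpha(|x|)\le W(x)\le\overline\alpha(|x|)$ such that, for $x\ne0$ and $|u|,|w|\le\rho(|x|)$,

$$\begin{aligned}\langle\nabla W(x),f(x,u,w)\rangle&\le W(x),\\ \langle\nabla W(x),f(x,u,w)\rangle&<0\quad\text{if }|h(x)|\le\rho(|x|).\end{aligned}\tag{6}$$

*Proof.* See Appendix A-1.

Properties (b) and (c) persist when $\rho$ is decreased. We therefore always take $\rho$ Lipschitz with constant 1, so that $\rho(s)\le s$.

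We will use the following consequence of (b). Let $r\ge0$. Suppose that, among the times with $\rho(|x|)\ge r$, the inputs are small and the visible times have measure at most $\mu$. Then

$$|x(t)|\le\max\{\beta_\mu(|x(0)|,t),\ \beta_\mu(\rho^{-1}(r),0)\}.\tag{7}$$

Indeed, if $\rho(|x(t)|)>r$, apply (b) on the longest interval ending at $t$ on which $\rho(|x|)\ge r$. Otherwise use $\beta_\mu(s,0)\ge s$.

**Corollary 1.**

(a) If $h(x)=x$, then (2) is detectable in measure if and only if it is forward complete.

(b) Let $V$ be locally Lipschitz, positive definite and radially unbounded. Suppose there are $a,c>0$ and $\sigma\in\mathcal K_\infty$ such that $\dot V\le-aV+\sigma(|(e,w)|)$ almost everywhere along solutions of (3), and $\sigma(2|h(x)|)\le cV(x)$ for all $x$. Then (2) is detectable in measure.

*Proof.* See Appendix A-2.

Part (b) places no bound on the speed at which the output, and hence the sampling error, can change.

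## IV. A dynamic STC mechanism with ISS guarantees

### A. The mechanism

Let $y$ be split into blocks that belong to $\ell$ network nodes. Time is divided into frames $[t_j,t_{j+1})$ with $t_0=0$. Let $\theta_0,\theta_1,\dots$ be independent and uniformly distributed on $(0,1)$. As in [7], the mechanism has a dynamic variable $\eta$ and is specified by two functions $\Gamma$ and $S$. Here $\eta$ is scalar and $\Gamma:[0,\infty)\to(0,1]$ is nonincreasing.

> **Algorithm 1.** Frame $j$.
>
> 1. Set $t_{j+1}=t_j+\Gamma(\eta_j)$ and $s_j=t_j+\theta_j\Gamma(\eta_j)$.
> 2. At time $s_j$, each node stores its block of $y_j=h(x(s_j))+v(s_j)$.
> 3. At time $t_j+i\,\Gamma(\eta_j)/\ell$, node $i\in\{1,\dots,\ell\}$ transmits its block of the previous sample $y_{j-1}$. It replaces the corresponding block of $\hat y$, which is otherwise held.
> 4. At time $t_{j+1}$, set $\eta_{j+1}=\max\{S(\eta_j),|y_{j-1}|\}$.

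Only one node transmits at a time. We set $\hat y(0)=y_{-2}$ and, by default, take $y_{-2}$, $y_{-1}$ and $\eta_0$ to be zero. The scheme is then admissible whenever $S(0)=0$. For $t\in[t_j,t_{j+1})$, define

$$\zeta(t)=\max\{|x(t)|,|y_{j-1}|,|y_{j-2}|\},\qquad z(t)=\max\{\zeta(t),\eta_j\}.\tag{8}$$

All statements about $\zeta$ and $z$ below hold for every initialization with $\eta_0\ge|y_{-2}|$.

If a bound $R$ on state and disturbance were known, short frames would suffice.

**Proposition 2.** Let Assumption 1 hold. There are $\beta_*\in\mathcal{KL}$, $\gamma_*\in\mathcal K_\infty$ with $\gamma_*(s)\ge s$, and a nonincreasing $H:(0,\infty)\to(0,1]$ with the following property. If $\max\{\zeta(t_k),D\}\le R$ and the frames $j$ with $k\le j<k'\le\infty$ have length at most $H(R)$, then, for all values of the $\theta_j$,

$$\zeta(t)\le\max\{\beta_*(\zeta(t_k),t-t_k),\gamma_*(D)\}$$

on these frames, including their right endpoints.

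*Proof.* See Appendix A-3.

The purpose of $\eta$ is to supply such a bound. Let (2) be detectable in measure, and fix $\rho$ as in Proposition 1(b). By (7) with $\mu=1$, the state on an interval of length at most 1 is bounded by a $\mathcal K_\infty$ function of its initial value and the inputs. Put

$$Y_j=\max\{|y_{j-2}|,|y_{j-1}|,|y_j|\}.$$

In frame $j$ we have $|u|\le\max\{|y_{j-2}|,|y_{j-1}|\}+D$. Hence there is $F\in\mathcal K_\infty$ with $F(s)\ge s$, independent of $\Gamma$ and $S$, such that

$$\zeta(t)\le F(\max\{\zeta(t_j),D\})\quad\text{for }t\in[t_j,t_{j+1}],\tag{9}$$

and such that

$$\zeta(t_{j+1})\le F(a)\tag{10}$$

whenever $\max\{Y_j,D\}\le a$ and $\rho(|x(s)|)\le2a$ for some $s\in[t_j,t_{j+1}]$. We choose

$$Q(s)=F(F(4s)),\qquad \Gamma(\eta)=H\big(Q(2\max\{\eta,1\})\big).\tag{11}$$

The next result shows that the state is unlikely to grow far before $Q(\eta)$ becomes a valid bound. Growth requires visible time, and a random sample hits the visible times with probability proportional to their measure.

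**Proposition 3.** Let Assumption 1 hold and let (2) be detectable in measure. Consider Algorithm 1 with (11) and $\eta/2\le S(\eta)\le\eta$. For each initial state and disturbance there are random variables $J\in\{0,1,\dots,\infty\}$ and $Z\ge0$ such that $\mathbb P(Z>\mu)\le e^{-\mu}$ for all $\mu>0$, and the following hold.

(a) On the event $Z\le\mu$, the function $\zeta$ has an ISS bound on $[0,t_{J+2}]$. Its comparison functions depend on $\mu$, but not on the initial state or the disturbance. If moreover $J=\infty$, then $t_j\to\infty$ and the bound holds on $[0,\infty)$.

(b) If $J<\infty$, then $\max\{\zeta(t_{J+2}),D\}\le Q(\eta_{J+2})$.

(c) If $J=\infty$ and $Z<\infty$, then $\limsup_{t\to\infty}\zeta(t)\le\bar\gamma(D)$ for a fixed $\bar\gamma\in\mathcal K_\infty$.

*Proof.* See Appendix A-4.

### B. The existence theorem

**Theorem 1.** Under Assumption 1, the following are equivalent.

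(i) Some admissible scheme renders the loop ISS in probability.

(ii) System (2) is detectable in measure.

(iii) For some nonincreasing $\Gamma:[0,\infty)\to(0,1]$, Algorithm 1 with $S(\eta)=\eta$ renders the loop ISS in probability.

In (iii), one can take $\Gamma$ from (11), and the frame lengths are then almost surely bounded away from zero. The implication (i)$\Rightarrow$(ii) does not need Assumption 1.

*Proof.* See Appendix A-5.

**Remark 1.** Observers, predictors and model-based holds are all covered by (i). They may lengthen the sampling intervals, but they cannot enlarge the class of loops that can be implemented.

## V. A mechanism that returns to the resting rate

With $S(\eta)=\eta$, a large transient shortens the frames permanently. We now let $\eta$ decay. Choose a nondecreasing $T_*:[1,\infty)\to[1,\infty)$ with $\beta_*(Q(s),T_*(s))\le1/4$, and set

$$S(\eta)=e^{-\lambda(\eta)\Gamma(\eta)}\eta,\qquad\lambda(\eta)=\frac{\ln2}{T_*(2\max\{\eta,1\})}.\tag{12}$$

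Then $\eta/2\le S(\eta)\le\eta$. The update of $\eta$ resembles the IIR filter of [7], with a maximum in place of a weighted sum.

**Theorem 2.** Let Assumption 1 hold and let (2) be detectable in measure. Consider Algorithm 1 with (11) and (12). There are $\delta>0$ and $\gamma\in\mathcal K_\infty$ such that the following hold.

(a) For every bounded $\omega$, almost surely $t_j\to\infty$ and $z(t_j)\le\gamma(1+\|\omega\|)$ for infinitely many $j$.

(b) For disturbances with $\|\omega\|\le\delta$, Definition 2 holds with $z$ in place of $|x|$.

(c) If $\limsup_{t\to\infty}|\omega(t)|<\delta$, then almost surely all but finitely many frames have length $\Gamma(0)$. If $\omega(t)\to0$, then $z(t)\to0$ almost surely.

(d) If $h(x)=x$, then $t_j\to\infty$ and $z$ has an ISS bound on $[0,\infty)$, for all bounded $\omega$ and every sequence $(\theta_j)$ in $(0,1)$.

*Proof.* See Appendix A-6.

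For output feedback with large persistent disturbances, part (a) asserts only recurrence. A bound for all times is provided by the mechanism of Theorem 1.

**Remark 2.** Consider state feedback under Assumption 1, and take $\theta_j\equiv1/2$. By Corollary 1(a) and Theorem 2(d), forward completeness of (2) suffices for ISS of the whole state, including the dynamic variable as in [7]. By Theorem 1, no admissible scheme achieves ISS without it. The second example of [7], which contains $\dot x_2=(x_1^2+x_2^2)x_2+\hat u+w$, is not forward complete. The restriction to a local result there is thus unavoidable.

## VI. Examples

### A. Example 1: a minimum sampling interval can be evaded

Write $x=A(\cos\phi,\sin\phi)$ and $\Omega=16+A^2$, and consider the cubic oscillator

$$\dot x_1=x_1-\Omega x_2-4u+w_1,\qquad\dot x_2=\Omega x_1+x_2+w_2,\qquad y=x_1.$$

In (3) with $e=0$ and $w=0$, we have $\dot A/A=-1-2\cos2\phi$ and $\dot\phi=\Omega+2\sin2\phi$. The globally Lipschitz function $V=A\exp(\sin(2\phi)/\Omega)$ then satisfies

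$$\frac{\dot V}{V}=-1+\frac{2\sin4\phi}{\Omega}-\frac{2A\dot A\sin2\phi}{\Omega^2}\le-1+\frac8\Omega\le-\frac12.$$

Hence $\dot V\le-V/2+C|(e,w)|$ for a constant $C$. Assumption 1 and Corollary 1(b) apply, so Algorithm 1 renders the loop ISS in probability.

Now take a deterministic admissible scheme whose idle instants $s_0<s_1<\dots$ are at least $\tau>0$ apart. Let

$$A(t)=A_0e^t+a_j\sin^2\big(\pi(t-s_j)/\tau\big)\quad\text{on }[s_j,s_j+\tau],$$

let $A(t)=A_0e^t$ elsewhere, and let $\dot\phi=\Omega$. This is a solution with $u=0$ and $w=(\dot A-A)(\cos\phi,\sin\phi)$.

Choose $\phi(0)$ so that $y(s_0)=0$. As $a_j$ increases from $0$ to $\pi e^{-s_j}/(\tau A_0)$, the phase $\phi(s_{j+1})$ increases continuously by at least $\pi$. The $a_j$ can therefore be chosen successively so that every sample is zero. The scheme remains idle and the state diverges, while $w$ decays exponentially and is arbitrarily small for large $A_0$.

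### B. Example 2: every deterministic scheme can be evaded

The preceding argument does not cover bursts of closely spaced samples. Let $\operatorname{sat}$ denote saturation to $[-1,1]$, and consider

$$\dot x_1=-x_1+4(x_2-u),\qquad\dot x_2=(1+x_1^2)\big(x_1\operatorname{sat}(x_1w)-x_2\big),\qquad y=x_2.\tag{13}$$

**Theorem 3.** System (13) satisfies Assumption 1 and is detectable in measure, so Algorithm 1 can render it ISS in probability. In contrast, for every deterministic admissible scheme and every $\delta>0$, there are an initial state and a disturbance with $d=v=0$ and $|w(t)|\le\delta e^{-t/2}$ for which $|x(t)|\to\infty$.

*Proof.* See Appendix A-7.

### C. Example 3: forward completeness is not enough

Let $\psi(s)=\max\{0,1-|s|\}$ and consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+h(x)-u+w,\qquad h(x)=2\psi(x_1)x_2|x_2|.$$

The loop (3) is linear and exponentially stable, so Assumption 1 holds. Put $\Psi(s)=\int_0^s\psi$ and $\xi=x_2\exp(-2\operatorname{sgn}(x_2)\Psi(x_1))$. Then, almost everywhere,

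$$\dot\xi=\exp\big(-2\operatorname{sgn}(x_2)\Psi(x_1)\big)(-x_1-x_2-u+w).$$

Since $|\Psi|\le1/2$, the dynamics of $(x_1,\xi)$ have linear growth, and the system is forward complete.

Let $u=w=0$. A solution that enters the strip $|x_1|\le1$ with large speed $s$ crosses it in time $O(1/s)$. During the crossing $\xi$ changes by $O(1)$, so the exit speed is $e^2s+O(1)$. Outside the strip the dynamics are linear. The solution returns after time $2\pi/\sqrt3+o(1)$, with its speed multiplied by $e^{-\pi/\sqrt3}+o(1)$.

Since $2>\pi/\sqrt3$, the speeds grow geometrically, and the total time spent in the strip is $O(1/s)$. The output vanishes outside the strip, so (5) fails with $r=0$ for every $\mu_0$. By Theorem 1, no admissible scheme, randomized or not, renders this loop ISS in probability.

## VII. Conclusion

For loops that satisfy Assumption 1, detectability in measure is exactly the condition under which an admissible self-triggered scheme can achieve ISS in probability without a disturbance bound. One scalar dynamic variable and a zero-order hold then suffice, also for output feedback with nodes that transmit one at a time. Random sampling instants are unnecessary for state feedback but in general necessary for output feedback.

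The results concern existence. The frame lengths in (11) are conservative and may tend to zero as the signals grow. Computing longer frames directly from a function satisfying (6) is a natural next step.

## Appendix

### A. Proofs of main results

We use three elementary facts.

**(F1)** An ISS bound is equivalent to the following two properties, for some $\alpha,\gamma\in\mathcal K_\infty$ (cf. [15], [16]). First, $z(t)\le\alpha(\max\{z(a),D\})$. Second, for all $R,\varepsilon>0$ there is $T$ such that $z(t)\le\max\{\varepsilon,\gamma(D)\}$ whenever $\max\{z(a),D\}\le R$ and $t-a\ge T$.

**(F2)** ISS bounds on a fixed number of consecutive closed intervals yield an ISS bound on their union. The first property in (F1) follows by composition. For the second, one piece takes a fixed fraction of the elapsed time, and each later piece enlarges the resulting bound by a fixed $\mathcal K_\infty$ function.

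**(F3)** Fix $p\in\mathcal K_\infty$ with $p(s)\ge s$ and $|h(x)|\le p(|x|)$. Then $|y_j|\le p(|x(s_j)|)+D$ for $j\ge0$. After the first two frames, the samples in $\zeta(t)$ are at most three time units old. Hence both properties in (F1) pass from $|x|$ to $\zeta$, where the initial size is measured by $\zeta$.

#### 1) Proof of Proposition 1

*(b)$\Rightarrow$(a).* Take $\mu_0=1$ and a solution as in Definition 3. Whenever $\rho(|x|)\ge r$, its inputs are small and visibility implies $|h(x)|>r$. Thus (7) gives (5).

*(a)$\Rightarrow$(b).* Choose $\rho$ with $\gamma(\rho(s))\le s/2$. Consider a solution on $[0,T]$ with small inputs whose visible times have measure at most $\mu_0$. Put $M_a=\max_{[a,T]}|x|$. Applying (5) on $[a,t]$ with $r=\rho(M_a)$ gives

$$|x(t)|\le\max\{\beta(|x(a)|,t-a),M_a/2\}.$$

For $a=0$, this yields $M_0\le\beta(|x(0)|,0)$. If $M_0\le R$ and $\beta(R,T')\le\varepsilon$, it also yields $M_{iT'}\le\max\{\varepsilon,2^{-i}R\}$ for $iT'\le T$. By (F1) with $D=0$, we obtain $\beta_{\mu_0}$. For general $\mu$, split $[0,T]$ into $\lceil\mu/\mu_0\rceil$ intervals with visible measure at most $\mu_0$, and use (F2).

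*(c)$\Rightarrow$(b).* With small inputs, $|\dot x|\le L|x|$ near the origin for some $L$. A solution is therefore identically zero or never zero. In the second case, (6) gives $W(x(t))\le e^\mu W(x(s))$ for $s\le t$.

Let $W(x(0))\le R$. By compactness, there is $a>0$ such that $\frac{d}{dt}\ln W\le-a$ at nonvisible times while $\varepsilon e^{-\mu}\le W\le e^\mu R$. As long as the solution stays in this set, $\ln W(x(t))\le\ln R+\mu-a(t-\mu)$. Thus $W\le\varepsilon e^{-\mu}$ is reached within a uniformly bounded time, and $W\le\varepsilon$ afterwards. Now apply (F1).

*(b)$\Rightarrow$(c).* Choose $g\in\mathcal K_\infty$ with $g(\beta_i(i,0))\le i$ for all integers $i\ge1$. The series

$$\bar\beta(s,t)=\sum_{i\ge1}e^{1-i}g(\beta_i(s,t))$$

converges uniformly for bounded $s$, so $\bar\beta\in\mathcal{KL}$. By [17], every $\mathcal{KL}$ function has a bound $\bar\beta(s,t)\le G(s)G_1(e^{-t})$ with $G,G_1\in\mathcal K_\infty$.

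For $x\ne0$, put $\chi(x)=\min\{1,\max\{0,2|h(x)|/\rho(|x|)-1\}\}$. On $\mathcal G=(\mathbb R^n\setminus\{0\})\times\mathbb R$, consider

$$\dot x\in\operatorname{co}\{f(x,u,w):|u|,|w|\le\rho(|x|)\},\qquad\dot m=\chi(x).\tag{14}$$

The right-hand side is locally Lipschitz with nonempty compact convex values. Define $\nu_1=g(|x|)e^{-m}$ and $\nu_2=G(|x|)e^{-m}$.

Consider first a solution of (14) without the convex hull. Its visible times in $[0,t]$ have measure less than $i=\lfloor m(t)-m(0)\rfloor+1$. Hence

$$\nu_1(t)\le e^{-m(0)}e^{1-i}g(\beta_i(|x(0)|,t))\le\nu_2(0)\,G_1(e^{-t}).$$

By the Filippov–Ważewski relaxation theorem, every solution of (14) is a uniform limit of such solutions on compact intervals, so it satisfies the same estimate. Together with $0\le\dot m\le1$ and $|\dot x|\le L|x|$ near zero, this shows that (14) is forward complete on $\mathcal G$.

We now use the following converse theorem [18, Theorems 1 and 2]. Suppose that a locally Lipschitz inclusion with nonempty compact convex values is forward complete on an open set. Suppose also that $\nu_1(t)\le\beta(\nu_2(0),t)$ along its solutions, for continuous $\nu_1,\nu_2\ge0$ and $\beta\in\mathcal{KL}$. Then there are a smooth $V$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(\nu_1)\le V\le\alpha_2(\nu_2)$ and the derivative of $V$ in every direction of the inclusion is at most $-V$.

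In our case, this gives $\langle\nabla_xV,f\rangle+\chi\,\partial_mV\le-V$ for small inputs. Let $\varphi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, with $\varphi'>0$ on $(1,2)$. Define

$$W(x)=\int_{\mathbb R}\varphi(V(x,m))\,e^m\,dm.$$

Locally uniformly in $x\ne0$, the factor $\varphi(V)$ equals 1 for sufficiently negative $m$ and 0 for sufficiently large $m$. Hence $W$ is smooth, and

$$\frac{g(|x|)}{\alpha_1^{-1}(2)}\le W(x)\le\frac{G(|x|)}{\alpha_2^{-1}(1)}.$$

Integration by parts in $m$ gives

$$\langle\nabla W,f\rangle\le-\int_{\mathbb R}\varphi'(V)Ve^m\,dm+\chi(x)W(x).$$

The integral is positive, since $V(x,\cdot)$ passes through $(1,2)$. Moreover, $\chi\le1$, and $\chi=0$ where $|h(x)|\le\rho(|x|)/2$. Thus (6) holds with $\rho/2$ in place of $\rho$. ∎

#### 2) Proof of Corollary 1

(a) Necessity was noted after Definition 3. For a forward complete system, the states reachable in bounded time from bounded initial states with bounded inputs form a bounded set [16, Proposition 5.1]. Together with Gronwall's inequality near zero, this gives $\alpha\in\mathcal K_\infty$ with $|x(t)|\le\alpha(\max\{|x(s)|,r\})$ for $0\le t-s\le2$ and inputs bounded by $r$.

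Take $\mu_0=1$. For $T\ge2$, some $s\in[T-2,T]$ has $|x(s)|\le r$, so $|x(T)|\le\alpha(r)$. For $T<2$, use $s=0$. Hence (5) holds with $\beta(s,t)=\alpha(s)e^{2-t}$ and $\gamma=\alpha$.

(b) A solution of (2) solves (3) with $e=u-h(x)$. If its inputs are bounded by $r$, then $|(e,w)|\le2\max\{r,|h(x)|\}$. With $E=\{t:|h(x(t))|>r\}$, we obtain

$$\dot V\le(-a+c\mathbf 1_E)V+\sigma(2r).$$

If $\operatorname{meas}E\le1$, then $V(x(T))\le e^c\big(e^{-aT}V(x(0))+\sigma(2r)/a\big)$, which implies (5). ∎

#### 3) Proof of Proposition 2

We may take $k=0$. Put

$$b(s)=\max\{2s,\beta_c(2s,0),\gamma_c(4s)\},\qquad B=b(R)+1.$$

Let $L\ge1$ be a Lipschitz constant of $f$ and $h$ for arguments of norm at most $p(B)+2B$. By Assumption 1, there is $\kappa\in(0,1]$ with $\gamma_c(2\kappa s)\le s/2$ on $[0,B]$. Set $H=H(R)=\kappa/(12L^3)$. The constants can be chosen so that $H$ is nonincreasing in $R$.

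*Boundedness.* Let $n_0=\max\{\zeta(0),D\}$ and $m(t)=\max\{n_0,\max_{[0,t]}|x|\}$. As long as $m\le B$, we have $|\hat y|\le2Lm$ and $|u|\le3Lm$, and hence $|\dot x|\le3L^2m$. For $t\le t_2\le2H$, this gives $m\le n_0+m/2$, that is, $m\le2n_0$.

For $t\ge t_2$, every block of $\hat y(t)$ was sampled in $[t-3H,t]\cap[0,\infty)$. Therefore $e=u-h(x)$ satisfies

$$|e(t)|\le2D+9HL^3m(t)\le\max\{4D,2\kappa m(t)\}.\tag{15}$$

Assumption 1, applied from time $t_2$, yields

$$m(t)\le\max\{2n_0,\beta_c(2n_0,0),\gamma_c(4D),m(t)/2\}.$$

Thus $m(t)\le b(n_0)<B$. By continuity, this holds on all the frames considered.

*Attractivity.* Let $M_a$ be the supremum of $|x|$ over these frames from time $a\ge0$ on, and let $t\ge a+1$. Since $6H\le1/2$, all samples in use during $[t-3H,t]$ were taken after time $a$. So (15) holds with $\max\{D,M_a\}$ in place of $m(t)$. Applying Assumption 1 from time $a+1$ gives

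$$|x(t)|\le\max\{\beta_c(M_a,t-a-1),\ M_a/2,\ \gamma_c(4D),\ D\}.$$

If $b(n_0)\le R'$, $T\ge1$ and $\beta_c(R',T-1)\le\varepsilon$, induction gives

$$M_{iT}\le\max\{\varepsilon,2^{-i}R',\gamma_c(4D),D\}.$$

Neither this estimate nor the bound $b(n_0)$ depends on $R$. The claim follows from (F3) and (F1). ∎

#### 4) Proof of Proposition 3

By forward completeness, all frames are well defined. Call frame $j$ *revealing* if $D\le Y_j$ and $\rho(|x(s)|)\le2Y_j$ for some $s\in[t_j,t_{j+1}]$. Let $J$ be the first revealing frame, with $J=\infty$ and $t_J=\sup_jt_j$ if there is none. Define

$$E=\{t:\ |h(x(t))|>\rho(|x(t)|)\ge2D\},\qquad Z=\operatorname{meas}\big(E\cap[0,t_J)\big).$$

*The tail of $Z$.* If $s_j\in E$, then $|y_j|\ge\rho(|x(s_j)|)-D\ge\rho(|x(s_j)|)/2\ge D$, so frame $j$ is revealing.

Let $\mathcal F_j$ be generated by $\theta_0,\dots,\theta_{j-1}$. The sample $y_j$ is not used during frame $j$. Consequently the solution on $[0,t_{j+1}]$, the event $\{J\ge j\}$ and the fraction

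$$q_j=\frac{\operatorname{meas}(E\cap[t_j,t_{j+1}))}{t_{j+1}-t_j}$$

are $\mathcal F_j$-measurable, and $\mathbb P(s_j\in E\mid\mathcal F_j)=q_j$. Set $X_k=\mathbf 1_{\{J\ge k\}}\exp(\sum_{j<k}q_j)$. Then

$$\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k\,e^{q_k}(1-q_k)\le X_k,\qquad X_0=1.$$

Frames have length at most 1, so $e^Z\le\sup_kX_k$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(Z>\mu)\le e^{-\mu}$.

(a) Let $t$ lie in a frame $j<J$, and suppose that $\rho(|x(t)|)\ge2D$. The frame is not revealing, so $Y_j<D$ or $Y_j<\rho(|x(t)|)/2$. In both cases $|u(t)|\le Y_j+D\le\rho(|x(t)|)$. Since also $|w(t)|\le D$, the inputs are small at $t$.

On the event $Z\le\mu$, estimate (7) therefore holds up to $t_J$ with $r=2D$. By (F3), $\zeta$ has an ISS bound there. If $J<\infty$, then (9) and (F2) extend this bound to $t_{J+2}$. If $J=\infty$, then $\eta_j\le\max\{\eta_0,\sup\zeta\}<\infty$, so the frame lengths are bounded away from zero and $t_j\to\infty$.

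(b) By (10) with $a=Y_J$, followed by (9), we have $\zeta(t_{J+2})\le F(F(Y_J))$. The inequalities $\eta_j\ge|y_{j-2}|$ and $\eta_{j+1}\ge\eta_j/2$ give $Y_J\le4\eta_{J+2}$. Since $D\le Y_J$, the claim follows.

(c) After some finite time, the remaining part of $E$ has measure at most 1. Apply (7) from that time with $\mu=1$ and $r=2D$. This gives the claim with $\bar\gamma(D)=p\big(\beta_1(\rho^{-1}(2D),0)\big)+D$. ∎

#### 5) Proof of Theorem 1

*(ii)$\Rightarrow$(iii).* Given $\varepsilon\in(0,1)$, put $\mu=\ln(1/\varepsilon)$ and consider the event $Z\le\mu$ of Proposition 3. If $J=\infty$, part (a) gives an ISS bound on $[0,\infty)$.

If $J<\infty$, put $R=Q(\max\{\eta_{J+2},1\})$. By part (b), $\max\{\zeta(t_{J+2}),D\}\le R$. Since $\eta_j$ is nondecreasing, all frames from $J+2$ on have length at most $H(R)$. Proposition 2 gives an ISS bound from $t_{J+2}$ on, and (F2) joins it to the bound in part (a).

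In both cases $\zeta$, and hence $\eta$, is bounded. The frame lengths are thus bounded away from zero, and (4) holds. Finally, $Z<\infty$ almost surely, which gives the additional claim on the frame lengths.

*(iii)$\Rightarrow$(i).* In the idle run, $\hat y\equiv0$ and each frame has length $\Gamma(0)$ and contains one sample. So the scheme is admissible.

*(i)$\Rightarrow$(ii).* Take $\beta$ and $\gamma$ from Definition 2 with $\varepsilon=1/2$. Let $x$ solve (2) on $[0,T]$ with Borel inputs $|u|,|w|\le r$, and put $E=\{t\in[0,T]:|h(x(t))|>r\}$. We claim that

$$\mathbb P(\mathcal T\cap E\ne\emptyset)<\tfrac12\ \Longrightarrow\ |x(t)|\le\max\{\beta(|x(0)|,t),\gamma(r)\}\ \text{ on }[0,T].\tag{16}$$

To see this, start the networked loop at $x(0)$ with the same $w$ and with $d=u$. Set $v=-h(x)$ on $[0,T]\setminus E$ and $v=0$ on $E$, and let $\omega=0$ after $T$. Then $\|\omega\|\le r$.

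On the event $\mathcal T\cap E=\emptyset$, induction over the sampling instants shows that all samples up to $T$ are zero. On this event the scheme follows its idle run, and the closed-loop state equals $x$ on $[0,T]$. The event has probability greater than $1/2$, so it meets the event on which (4) holds. This proves (16).

The set $\mathcal T\cap[0,1]$ is almost surely finite. Hence there is $\tau\in(0,1]$ with $\mathbb P(\mathcal T\cap(0,\tau]\ne\emptyset)<1/2$. Apply (16) on $[0,\min\{T,\tau\}]$, with $\max\{r,|h(x(0))|\}$ in place of $r$. The exceptional set then lies in $(0,\tau]$. We obtain a fixed $\alpha\in\mathcal K_\infty$ with

$$|x(t)|\le\alpha(\max\{|x(0)|,r\})\quad\text{for }t\le\min\{T,\tau\}.\tag{17}$$

Now put $\mu_0=\tau/(4N)$, and suppose that $T>\tau$ and $\operatorname{meas}E\le\mu_0$. By Fubini's theorem,

$$\int_0^\tau\mathbb E\,\#\big(\mathcal T\cap(E-s)\big)\,ds=\int_E\mathbb E\,\#\big(\mathcal T\cap[t-\tau,t]\big)\,dt\le N\mu_0=\frac\tau4.$$

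So some $s\in[0,\tau]$ satisfies $\mathbb P(\mathcal T\cap(E-s)\ne\emptyset)\le1/4$. Applying (16) to the shifted solution $x(s+\cdot)$ and using (17) gives

$$|x(T)|\le\max\big\{\beta\big(\alpha(\max\{|x(0)|,r\}),T-\tau\big),\gamma(r)\big\}.$$

Together with (17) for $T\le\tau$, this is an estimate of the form (5). ∎

#### 6) Proof of Theorem 2

We have $\eta_{j+1}\le\max\{e^{-\lambda(\eta_j)(t_{j+1}-t_j)}\eta_j,\zeta(t_j)\}$, and $\lambda$ is positive and nonincreasing. Hence an ISS bound for $\zeta$ on a sequence of frames yields one for $z$. Likewise, $\limsup z=\limsup\zeta$ when $\zeta$ is bounded. Put

$$c=\max\{1,4\gamma_*(D)\},\qquad\bar Q(s)=\max\{s,\beta_*(Q(s),0)\}.$$

Call frame $k$ *covered* if $\zeta(t_k)\le Q(\eta_k)$.

*Descent from a covered frame.* Let frame $k$ be covered with $\eta_k\ge c$. Let $k'\le\infty$ be the first later index with $\eta_{k'}<\eta_k/2$. For $k\le j<k'$, we have $\Gamma(\eta_j)\le H(Q(\eta_k))$. Since $D\le\eta_k\le Q(\eta_k)$, Proposition 2 gives, on these frames,

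$$\zeta(t)\le\max\{\beta_*(Q(\eta_k),t-t_k),\eta_k/4\},\qquad z(t)\le\bar Q(\eta_k).\tag{18}$$

In particular, their lengths are bounded away from zero. Once $t_j\ge t_k+T_*(\eta_k)$, we have $|y_{j-1}|\le\eta_k/4\le S(\eta_j)$. From then on, $\eta$ decays at a rate of at least $\lambda(\bar Q(\eta_k))$. So $k'$ is finite, and $t_{k'}-t_k$ is uniformly bounded for bounded $\eta_k$.

On the other hand, $\lambda(\eta_j)\le\ln2/T_*(\eta_k)$ for $k\le j<k'$. Since $\eta$ has more than halved, $t_{k'}-t_k>T_*(\eta_k)$. By (18),

$$\zeta(t_{k'})\le\eta_k/4\le\eta_{k'-1}/2\le\eta_{k'},$$

so frame $k'$ is covered again.

After at most $1+\log_2\eta_k$ such steps, we reach a covered frame with $\eta<c$, at whose start $z\le Q(c)$. We call the interval up to this frame the *descent*. If $\eta_k<c$, the descent consists of the single time $t_k$. During a nontrivial descent $z\le\bar Q(\eta_k)$, and its duration is uniformly bounded for bounded $\eta_k$. By (F1), $z$ has an ISS bound on descents.

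(a) Almost surely $Z<\infty$. If $J<\infty$, then frame $J+2$ is covered, and the descent leads to $z\le Q(c)$. If $J=\infty$, then $\limsup z\le\bar\gamma(D)$. Thus, almost surely, some frame starts with

$$z\le\max\{Q(c),\bar\gamma(D)+1\}.$$

Conditionally on $\mathcal F_k$, the process from frame $k$ on is again Algorithm 1, with a shifted disturbance and with $\eta_k\ge|y_{k-2}|$. Applying the argument for every $k$ shows that there are almost surely infinitely many such frames. Their lengths are bounded away from zero, so $t_j\to\infty$.

(b) Choose $\delta>0$ with $4\gamma_*(\delta)\le1$ and $\bar\gamma(\delta)<1$. Let $D\le\delta$, so that $c=1$. If $J=\infty$, use Proposition 3(a). Otherwise, the descent from frame $J+2$ ends with $z\le Q(1)$. All frames have length at most $H(Q(1))$, so Proposition 2 applies from then on. On the event $Z\le\ln(1/\varepsilon)$, we join the bounds on $[0,t_{J+2}]$, on the descent and on the remaining time by (F2).

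(c) For $D\le\delta$, the two cases in (b) and Proposition 3(c) give, almost surely,

$$\limsup_{t\to\infty}z(t)\le\max\{\gamma_*(D),\bar\gamma(D)\}<1.$$

By (a), we may restart the process at the first frame after any given time, and thereby replace $D$ by the supremum of $|\omega|$ after that time. Both claims follow, because $\Gamma$ is constant on $[0,1]$.

(d) If $h(x)=x$, then $\rho(|x(s_j)|)\le|x(s_j)|\le2\max\{Y_j,D\}$ for every $j$ and every value of $\theta_j$. By (10), (9) and $Y_j\le4\eta_{j+2}$,

$$\zeta(t_k)\le Q(\max\{\eta_k,D\})\quad\text{for all }k\ge2.$$

Hence every frame $k\ge2$ with $\eta_k\ge c$ is covered, and every other one starts with $z\le Q(c)$. After the first two frames and at most one descent, we therefore reach a frame with $\eta<c$ and $z\le Q(c)$. If $D\le\delta$, we conclude as in (b).

Let $D>\delta$. From that frame on, $z\le F(Q(c))$ in all frames with $\eta<c$. Each new descent starts with $\eta_k\le z(t_{k-1})\le Q(c)$, and so keeps $z\le\bar Q(Q(c))$. For $D>\delta$, both bounds are dominated by one $\mathcal K_\infty$ function of $D$. The ISS bound follows from (F2), and boundedness of $\eta$ gives $t_j\to\infty$. ∎

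#### 7) Proof of Theorem 3

Let $V=\max\{2|x_1|,|x_2|\}$. In (3) we have $\dot x_1=-x_1-4e$. Moreover, where $|x_2|\ge2|x_1|$,

$$\tfrac{d}{dt}|x_2|\le(1+x_1^2)(|x_1|-|x_2|)\le-|x_2|/2.$$

Hence $\dot V\le-V/2+8|e|$ almost everywhere. This gives Assumption 1 with a linear gain. Since $|h(x)|\le V(x)$, Corollary 1(b) gives detectability in measure.

Now fix a deterministic admissible scheme, and define

$$a(t)=\min\{\tfrac12,\,12N\operatorname{dist}(t,\mathcal T)\}.$$

This function is Lipschitz and vanishes on $\mathcal T$. It is smaller than $1/2$ only within distance $1/(24N)$ of $\mathcal T$. At most $3N$ points of $\mathcal T$ lie that close to a given unit interval. So $a=1/2$ on at least three quarters of every unit interval, and the integral of $4a-1$ over it is at least $1/2$.

Let $\dot x_1=(4a-1)x_1$ with $x_1(0)>0$, and let $x_2=ax_1$. Then $x_1(t)\ge x_1(0)e^{(t-3)/2}$. Put

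$$\sigma=a+\frac{\dot a+a(4a-1)}{1+x_1^2},\qquad w=\frac{\sigma}{x_1},$$

where $\dot a$ is set to zero wherever it does not exist. Since $|\dot a|\le12N$, a sufficiently large $x_1(0)$ ensures $|\sigma|\le1$ and $|w(t)|\le\delta e^{-t/2}$.

Substitution shows that $x$ solves (13) with $u=0$ and this $w$. Its output vanishes on $\mathcal T$. With $d=v=0$, the scheme therefore stays in its idle run, and $x$ is the closed-loop solution. It diverges. ∎
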